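# PDE-based formation control by parameter diffusion alone: a sharp critical time for formations in a quadrant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuum of agents on $[0,\ell]$ is modelled by a diffusion-reaction equation whose reaction parameter solves a heat equation with diffusion coefficient $b$. It is analysed whether the formation can be steered if no agent receives a motion command and the leaders only set the two boundary values of the parameter. The initial position profile is assumed strictly positive, which corresponds to formations in an open quadrant, and the inputs are unconstrained. For leaders that drift with the chain there is a critical time $T_*=\kappa_*\ell^2/b$, with a universal constant $1/8\le\kappa_*\le\ln 2-1/4$. Above $T_*$ the reachable set is dense among the states with positive profile, and every non-constant positive steady formation is reached exactly. Below $T_*$ the reachable set is nowhere dense. For anchored leaders it is nowhere dense at every time.

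## 1 Introduction

Partial differential equations (PDEs) describe large leader-follower networks in a form that does not depend on the number of agents. Deployment then becomes a boundary control problem (Frihauf and Krstic, 2011; Meurer and Krstic, 2011). In the model of Freudenthaler and Meurer (2020), each position coordinate is accompanied by a reaction parameter that is itself passed from neighbour to neighbour. The leaders can therefore both move and announce parameter values, and these authors use both means to plan transitions by flatness. This raises the question of what the announcements achieve on their own.

The question belongs to multiplicative control. Approximate controllability is known if the potential is a free function of space and time (Khapalov, 2010; Cannarsa et al., 2017). Alabau-Boussouira et al. (2022) prove local and semi-global exact controllability to eigensolutions with one actuated potential. Closest to the present results, Duca et al. (2024) obtain small-time global approximate controllability between positive states on tori, and exact controllability to the ground state in one dimension. They actuate the amplitudes of several fixed potentials directly, including the constant one. Here no such potential is available, since every change has to diffuse in from the boundary. For the Schrödinger equation, a potential generated by a boundary-controlled elliptic equation is studied by Méhats et al. (2014).

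For nonlinear parabolic cascades, local null controllability is addressed, e.g., by Le Balc'h and Takahashi (2024). Positive minimal times are known to result from spectral condensation in linear systems (Ammar Khodja et al., 2014) and from imposed constraints (Lohéac et al., 2017; Lissy and Moreau, 2021). Guerrero and Imanuvilov (2007) find a small-time obstruction for the Burgers equation by means of the Hopf-Cole transformation.

This contribution identifies a threshold for global controllability that is independent of the initial state and of the diffusion coefficient of the positions. For strictly positive initial profiles and unconstrained inputs the following is shown.

1. If the leaders drift with the chain and $T>T_*$, then every positive profile is reached approximately, together with any parameter profile. Non-constant positive steady formations are reached exactly, for every ratio of the diffusion coefficients.
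2. For such leaders and $T<T_*$ the reachable set is nowhere dense. Profiles can still be approximated up to a positive factor.
3. If the leaders are anchored, the reachable set is nowhere dense for every $T$.

Section 2 introduces the model and the critical time. The controls are constructed in Section 3 and the obstructions are derived in Section 4. Section 5 contains some final remarks.

## 2 Problem formulation

### 2.1 Multi-agent system model

Let $x(z,t)$ be one coordinate of agent $z\in[0,\ell]$ and let $c(z,t)$ be its reaction parameter. For $a,b>0$ consider

$$\partial_tx=a\partial_z^2x+cx,\qquad \partial_tc=b\partial_z^2c,\qquad (x,c)|_{t=0}=(x_0,c_0).\tag{1}$$

This is the model of Freudenthaler and Meurer (2020) with no reaction term in the second equation, as in their simulations. The only inputs are $v_0=\partial_tc(0,\cdot)$ and $v_\ell=\partial_tc(\ell,\cdot)$. Leaders without a motion command either apply the follower protocol to their single neighbour or stay in place. In the continuum this gives, at $z\in\{0,\ell\}$,

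$$\text{(F)}\quad \partial_zx=0\quad\text{(free leaders)},\qquad\qquad\text{(A)}\quad \partial_tx=0\quad\text{(anchored leaders)}.$$

**Definition 1.** The state space is $\mathcal X=\{(x,c)\in C[0,\ell]\times C[0,\ell]: x>0\}$ with the uniform norm. A parameter evolution is *admissible* on $[t',t'']$ if it is continuous on $[0,\ell]\times[t',t'']$ and solves $\partial_tc=b\partial_z^2c$ in the interior. The set of states reached at time $T$ from a given $(x_0,c_0)\in\mathcal X$ is denoted by $\mathcal R_T$.

Continuous concatenations of admissible parameters are admissible. For admissible $c$, the solution $x$ is continuous and positive, is a strong solution for $t>0$, and depends continuously on $c$ in the uniform norm. Subsequently $x(t)$ stands for $x(\cdot,t)$ and $\|\cdot\|_p$ is the $L^p$ norm.

**Remark 2.** Each coordinate has its own parameter, so the results apply coordinatewise to planar formations in an open quadrant. The obstructions hold for all admissible parameters. If $c_0$ is smooth, the parameters constructed below have Lipschitz boundary values, so that $v_0,v_\ell\in L^\infty$.

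### 2.2 Critical time

**Definition 3.** A *loop* of duration $T$ is an admissible parameter on $[0,T]$ with $c(0)=c(T)=0$, extended by zero in time. It is *contracting* if

$$\mathcal G(c):=\int_0^T\max_z c(z,t)\,dt<0 .$$

The *critical time* $T_*$ is the infimum of the durations of contracting loops.

Scaling gives $T_*=\kappa_*\ell^2/b$ with a universal constant $\kappa_*$. The name refers to the mass $m(t)=\int_0^\ell x\,dz$, which under (F) satisfies

$$\min_z c\le \dot m/m\le\max_z c.\tag{2}$$

Loops are obtained from the flatness series (Laroche et al., 2000) and the following bump functions (Hörmander, 1990, Theorem 1.3.5). For every positive, decreasing, summable sequence $(l_k)_{k\ge1}$ there is a smooth $f\ge0$, supported in $[0,\sum l_k]$, with

$$\int f=1,\qquad \|f^{(n-1)}\|_\infty\le\|f^{(n)}\|_1\le\prod_{k=1}^n\frac2{l_k}.\tag{3}$$

**Proposition 4.** $\ 1/8\le\kappa_*\le\ln2-1/4$.

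*Proof.* Take $b=1$ and the interval $[-1,1]$, so that $T_*=4\kappa_*$.

For a loop put $F_0=\int c\,dt$ and $F_1=\int(t-T/2)c\,dt$. Then $F_0''=0$ and $F_1''=-F_0$. Hence $q(t)=\frac12[c(-1,t)+c(1,t)]-c(0,t)$ satisfies

$$\int q\,dt=0,\qquad\int(t-T/2)q\,dt=-F_0(0)/2 .$$

Thus $|F_0(0)|\le 2T\int q_+$. Since $\max_z c\ge c(0,t)+q_+(t)$, it follows that $\mathcal G(c)\ge(1-2T)\int q_+$. This is non-negative for $T\le1/2$.

For the upper bound let $s>1$, $l_1=s$ and $l_k=4s/(2k(2k-1))$ for $k\ge2$. Then $\sum l_k=s(4\ln2-1)$ and $\|f^{(n)}\|_1\le(2n)!\,2^{1-n}s^{-n}$. Therefore $c=-\sum_{n\ge0}f^{(n)}(t)z^{2n}/(2n)!$ is a smooth loop. Each $f^{(n)}$ with $n\ge1$ has mean zero, so

$$\mathcal G(c)\le-1+\frac12\sum_{n\ge1}\frac{\|f^{(n)}\|_1}{(2n)!}<0 .$$

Letting $s\downarrow1$ proves the claim. ∎

After rescaling $z$, $t$ and $c$ it is assumed from now on that $\ell=\pi$ and $b=1$. The coefficient $a>0$ remains arbitrary.

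**Lemma 5.** For $\delta>0$, every $g\in C[0,\pi]$ is the initial value of an admissible parameter $Z_\delta g$ that vanishes for $t\ge\delta$. It satisfies $\|Z_\delta g\|_p\le C_\delta\|g\|_p$ for $p\in\{2,\infty\}$, with the left norm taken in space and time. It is smooth if $g$ is smooth.

*Proof.* Extend $g$ with compact support in $(-1,\pi+1)$, keeping its regularity and at most doubling both norms. On this interval the heat equation is steered to zero in time $\delta$ by a Dirichlet input $v$ with $\|v\|_2\le C_\delta\|g\|_2$ (Fattorini and Russell, 1971). The uncontrolled evolution is a contraction in both norms. On $[0,\pi]$ the response to $v$ is smooth and bounded by $C_\delta\|v\|_2$. Restriction to $[0,\pi]$ gives the claim. ∎

## 3 Trajectory planning for free leaders

Throughout this section (F) is assumed. The leaders first create narrow peaks in the parameter profile. This disturbs the formation in an unknown way, but the subsequent decay of the peaks concentrates the mass near them whatever the disturbance was. The peak heights and the amplitude of a contracting loop are then fixed by a topological argument.

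### 3.1 Selection by parameter peaks

**Lemma 6.** Let $0<\zeta_0\le1$ and $K\ge1$. There is $C=C(a,\zeta_0,K)$ with the following property. Let $t>0$, $\alpha,R\ge1$, $z_*\in[0,\pi]$ and $\zeta=(z-z_*)/\sqrt t$. Suppose that during $[t,2t]$ a bounded potential $c$ satisfies

$$c\ge\frac{\alpha}{64t}\ \text{ for }|\zeta|\le\zeta_0,\qquad c\ge-\frac{K\alpha}{t}\ \text{ for }|\zeta|\le2R .$$

Then every positive solution fulfils

$$\int_{|\zeta|\le R}x(z,t)\,dz\le \exp\big(CR^2\sqrt\alpha-\alpha/64\big)\,m(2t).$$

*Proof.* Choose $\Lambda\ge3$ with $a\Lambda^2\zeta_0^2\ge8(K+1)$. Put $p=\Lambda R^2\sqrt\alpha$, $s=\zeta^2/(4R^2)$ and $\varphi(z)=(1-s)_+^p$. Since $(2p-1)s-1\ge ps-(1-s)^2$, one has for $s<1$

$$\frac{\varphi''}{\varphi}=\frac{p}{2R^2t}\,\frac{(2p-1)s-1}{(1-s)^2}\ge\frac{p(ps-1)}{2R^2t}=\frac{\Lambda^2\alpha\zeta^2}{8t}-\frac{\Lambda\sqrt\alpha}{2t}.$$

Hence $a\varphi''+c\varphi\ge t^{-1}(\alpha/64-a\Lambda\sqrt\alpha/2)\varphi$. The time derivative of $\int\varphi x$ equals $\int(a\varphi''+c\varphi)x-a[\varphi'x]_0^\pi$. Its boundary contribution is non-negative because $\varphi'(0)\ge0\ge\varphi'(\pi)$. Integrate over $[t,2t]$, and use $\varphi\le1$ everywhere and $\varphi\ge e^{-p}$ for $|\zeta|\le R$. ∎

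Let

$$w(z,t)=\mathrm{const}\int_0^\infty\xi^6e^{-\xi^2t}\cos(\xi z)\,d\xi=t^{-7/2}H(z/\sqrt t),\qquad H(0)=1 .$$

This is a multiple of the sixth spatial derivative of the heat kernel. Thus $|H|\le1$, $|H(\zeta)|\le C|\zeta|^{-20}$ and $|w|\le C|z|^{-7}$. Fix $\zeta_0\in(0,1]$ with $H\ge1/2$ on $[-\zeta_0,\zeta_0]$.

Divide $[0,\pi]$ into $n$ equal cells $I_j$ with midpoints $z_j$, and let $\Sigma=\{A\in[0,1]^n:\sum A_j=1\}$.

**Lemma 7 (Selection).** Let $n\in\mathbb N$, $B\ge0$ and $\eta>0$. For every sufficiently small $t_1>0$ there is $t_0\in(0,t_1)$ with the following property. Suppose that on $[t_0,t_1]$

$$c=g+\sum_jW_j,\qquad W_j=t_1^4A_jw(z-z_j,t),\qquad A\in\Sigma,\quad|g|\le B .$$

Then every positive solution satisfies $\int_{I_j}x(t_1)\,dz\le\eta\,m(t_1)$ for each $j$ with $A_j=0$.

*Proof.* Constants below do not depend on $t_0,t_1,A,g$ or $x$. Put

$$\alpha_j(t)=t_1^4A_jt^{-5/2},\qquad \bar m(t)=\max_{[t,t_1]}m,$$

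so that $|W_j|\le\alpha_j/t$. For small $t_1$ one has $|c-W_j|\le B+1\le1/(64t_1)$ within distance $\pi/(4n)$ of $I_j$.

First it is shown that the mass cannot drop by a large factor. Suppose that $\alpha=\alpha_j(t)\ge1$, and let $R=\alpha^{1/10}$. For small $t_1$,

$$2t\le2t_1^{8/5}\le t_1,\qquad 2R\sqrt t\le2t^{1/4}\le\pi/(2n).$$

During $[t,2t]$ one has $W_j\ge\alpha/(32t)$ for $|z-z_j|\le\zeta_0\sqrt t$. Hence Lemma 6 applies with $z_*=z_j$ and $K=2$. Together with the decay of $H$ for $|\zeta|>R$ it gives

$$\int|W_j|x\,dz\le\frac\alpha t\Big(e^{C\alpha^{7/10}-\alpha/64}+C\alpha^{-2}\Big)\bar m(t)\le\frac{C}{\alpha t}\,\bar m(t).$$

If $\alpha_j(t)<1$, the integral is at most $\alpha_j\bar m/t$. Consequently

$$|\dot m|\le\Big(B+\frac Ct\sum_j\min\{\alpha_j,\alpha_j^{-1}\}\Big)\bar m,\qquad\text{where}\quad\int_0^\infty\min\{\alpha_j,\alpha_j^{-1}\}\frac{dt}t\le\frac45 .$$

Integration backwards from $t_1$ and Gronwall's inequality for $\bar m$ yield

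$$\bar m(t_0)\le C\,m(t_1).\tag{4}$$

Next it is shown that the initial mass is negligible. Pick $i$ with $A_i\ge1/n$. Apply Lemma 6 at $t=t_0$ with $z_*=z_i$, $\alpha=\alpha_i(t_0)$, $R=\pi/\sqrt{t_0}$ and $K=n+1$. As $t_0\to0$ one has, uniformly in $A$,

$$\alpha\to\infty,\qquad R^2/\sqrt\alpha\le\pi^2\sqrt n\,t_1^{-2}t_0^{1/4}\to0 .$$

Thus $m(t_0)\le t_1m(2t_0)$ for small $t_0$.

Finally let $A_j=0$. Take a smooth $\chi$ with values in $[0,1]$ that equals one on $I_j$ and vanishes at distance at least $\pi/(4n)$ from it. Then $\chi'(0)=\chi'(\pi)=0$, and $|c|\le B+1$ on the support of $\chi$. Hence $\frac d{dt}\int\chi x\le Cm$, and (4) gives

$$\int_{I_j}x(t_1)\,dz\le m(t_0)+Ct_1\bar m(t_0)\le C't_1m(t_1).$$

It remains to require $C't_1\le\eta$. ∎

### 3.2 Approximate deployment

The next statement allows the target to depend on the outcome, which is needed in Section 3.3. Topological robustness is used in a related way by Agrachev and Sarychev (2005). The self-map of the simplex in the proof is that of Nash (1951).

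**Proposition 8.** Let $T>T_*$, $(x_0,c_0)\in\mathcal X$ and $\varepsilon>0$, and let $c_1$ be a polynomial. Let $E$ be a non-empty compact convex set of positive functions in a finite-dimensional subspace of $C[0,\pi]$. Let $\Psi:C[0,\pi]\times E\to E$ be continuous. Then there are $X\in E$ and an admissible $c$ with

$$c(0)=c_0,\qquad c(T)=c_1,\qquad\|x(T)-X\|_\infty\le\varepsilon,\qquad X=\Psi(x(T),X).$$

*Proof.* (i) *Reference and contraction.* The polynomial $P_1=\sum_k(t-T)^kc_1^{(2k)}/k!$ solves the heat equation. Hence $\hat c=P_1+Z_T(c_0-P_1(0))$ connects $c_0$ with $c_1$. Put $B=\|\hat c\|_\infty$.

Choose a contracting loop $c^-$ of duration $T_0<T$. It may be taken smooth, because mollification in time lengthens a loop by an arbitrarily small amount and does not increase $\mathcal G$.

(ii) *Reduction to cell masses.* Let $S_\delta$ be the Neumann semigroup of $a\partial_z^2$. If $|c|\le B+1$ on $[T-\delta,T]$, then $x(T)$ lies between $e^{\pm(B+1)\delta}S_\delta x(T-\delta)$. Suppose in addition that

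$$\int_{I_j}x(T-\delta)\,dz=\int_{I_j}X\,dz\qquad\text{for all }j.\tag{5}$$

The kernel of $S_\delta$ is Lipschitz, so $\|S_\delta x(T-\delta)-S_\delta X\|_\infty\le C_\delta\|X\|_1/n$. Moreover $S_\delta X\to X$ uniformly on $E$ as $\delta\to0$. One can therefore fix first $\delta\le(T-T_0)/2$ and then $n$ such that these two assumptions imply $\|x(T)-X\|_\infty\le\varepsilon$ for every $X\in E$.

(iii) *The family of controls.* Put $p_j(X)=\int_{I_j}X/\|X\|_1$ and fix $0<\eta<\min_{j,\,X\in E}p_j(X)$. Take $t_1\le\delta$ and $t_0$ from Lemma 7. In the shifted time $s=t-(T-\delta-t_1)$ let $w_j(s)=t_1^4w(\cdot-z_j,s)$, and define the loops

$$c^j(s)=\begin{cases}w_j(s)-\big(Z_{t_0/2}\,w_j(t_0/2)\big)(s-t_0/2),& t_0/2\le s\le t_1,\\[2pt] \big(Z_\delta\, w_j(t_1)\big)(s-t_1),& t_1\le s\le t_1+\delta.\end{cases}$$

Then $c^j=w_j$ on $[t_0,t_1]$. For $s\ge t_1$ one has $|c^j|\le C_\delta t_1^{1/2}\le1$, provided $t_1$ was chosen small enough. Consider

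$$c=\hat c+Mc^-+\sum_jA_jc^j,\qquad A\in\Sigma,\quad|M|\le M_1 .$$

Write $m_j=\int_{I_j}x(T-\delta)$ and $m=\sum m_j$. By (2), uniformly in $A$,

$$\ln m\le C+M\mathcal G(c^-)\quad(M\ge0),\qquad\ln m\ge-C+M\mathcal G(c^-)\quad(M\le0).$$

Fix $M_1$ so large that $m<\|X\|_1$ at $M=M_1$ and $m>\|X\|_1$ at $M=-M_1$, for all $A\in\Sigma$ and $X\in E$.

(iv) *Fixed point.* Put $D_j=(p_j(X)-m_j/m)_+$ and $D=\sum D_j$. Let $\mathrm{sat}$ denote the projection onto $[-M_1,M_1]$. The continuous map

$$(A,M,X)\mapsto\Big(\Big(\frac{A_j+D_j}{1+D}\Big)_j,\ \mathrm{sat}\Big(M+\ln\frac m{\|X\|_1}\Big),\ \Psi(x(T),X)\Big)$$

has a fixed point in $\Sigma\times[-M_1,M_1]\times E$ by Brouwer's theorem. There $|M|<M_1$, and hence $m=\|X\|_1$. Furthermore $A_jD=D_j$ for all $j$.

If $D>0$, some $j$ has $m_j/m>p_j(X)$. For this index $D_j=0$, so $A_j=0$, and Lemma 7 gives the contradiction $m_j/m\le\eta$. Thus $D=0$, which yields (5). ∎

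**Theorem 9.** Assume (F) and let $(x_0,c_0)\in\mathcal X$. For $T>T_*$ the set $\mathcal R_T$ is dense in $\mathcal X$. For every $T>0$ the set $\{(\lambda x,c):(x,c)\in\mathcal R_T,\ \lambda>0\}$ is dense in $\mathcal X$.

*Proof.* The first claim follows from Proposition 8, with $E$ a single point, and the density of polynomials. For the second, repeat that proof with $T_0=0$ and without $c^-$ and $M$. The fixed point gives (5) for $\lambda x$, where $\lambda=\|X\|_1/m$. ∎

### 3.3 Exact transitions to steady formations

A positive steady formation consists of an affine $\bar c$ and a function $\bar x>0$ with

$$a\bar x''+\bar c\bar x=0,\qquad\bar x'(0)=\bar x'(\pi)=0.$$

Every non-zero slope of $\bar c$ gives a non-constant formation, by taking a principal eigenfunction and adjusting the offset of $\bar c$.

Fix a non-constant formation. Since $\int\bar c\bar x=0$, the function $\bar c$ changes sign exactly once. Hence $\bar x'$ has no interior zero, and

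$$\bar x(0)\ne\bar x(\pi).\tag{6}$$

This asymmetry rules out high-frequency resonances between the two diffusions.

Let $\mathcal A=a\partial_z^2+\bar c$ with Neumann conditions. Denote its eigenvalues by $-\mu_k^2$, where $0=\mu_0<\mu_1<\dots$, and its orthonormal eigenfunctions by $\phi_k$. Sturm-Liouville theory gives $\mu_k=\sqrt a\,k+O(1/k)$ and $\phi_k=\sqrt{2/\pi}\cos kz+o(1)$ uniformly.

**Lemma 10.** Let $0<\tau\le1$. There are $k_0\ge1$, $r>0$ and a continuous map $h:\ker P\to\operatorname{ran}P$ with $h(0)=0$, where $P$ is the $L^2$ projection onto $\phi_0,\dots,\phi_{k_0-1}$, such that the following holds. Every state $(\bar x+\xi+h(\xi),\bar c)$ with $\|\xi\|_2\le r$ can be steered to $(\bar x,\bar c)$ in time $\tau$.

The proof combines the moment method and the time iteration of Alabau-Boussouira et al. (2022) with a Lyapunov-Perron argument for the low modes.

*Proof.* (i) *Coupling coefficients.* Let $\beta_k=\int_0^\pi\bar x\phi_ke^{i\mu_kz}dz$. Green's formula for $\bar xe^{i\mu_kz}$ and $\phi_k$ gives

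$$(1-a)\mu_k\beta_k=ia\Big(\big[\bar x\phi_ke^{i\mu_kz}\big]_0^\pi-2\int_0^\pi\bar x'\phi_ke^{i\mu_kz}dz\Big).$$

If $a\ne1$, the integral tends to zero by the Riemann-Lebesgue lemma. The boundary term has modulus at least $\sqrt{2/\pi}\,|\bar x(\pi)-\bar x(0)|-o(1)$. If $a=1$, then directly $\beta_k\to(2\pi)^{-1/2}\int\bar x$. By (6), in both cases there is $k_0\ge1$ with $|\beta_k|\ge1/(Ck)$ for $k\ge k_0$.

(ii) *Linear problem.* Let $0<\theta\le1$. The differences $\mu_{k+1}-\mu_k$ lie between two positive constants. Under this condition there are functions $q_k\in L^2(0,\theta/2)$ with

$$\int_0^{\theta/2}q_k(t)e^{\mu_j^2t}dt=\delta_{jk},\qquad\|q_k\|_2\le\exp\big(C/\theta+C\mu_k-\mu_k^2\theta/2\big),$$

see Cannarsa et al. (2020, estimate (1.4)).

Take $f$ from (3) with $l_k$ proportional to $k^{-3/2}$ and $\sum l_k=\theta/2$. Then $\|f^{(n-1)}\|_\infty\le(C/\theta)^nn!^{3/2}$. Hence $\Gamma=\sum f^{(n)}(t)z^{2n}/(2n)!$ and $\partial_z\Gamma$ are loops of duration $\theta/2$. They and their time derivatives are bounded by $e^{C/\theta^2}$.

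With $f_k=\int fe^{\mu_k^2t}dt\ge1$ one has $\int\Gamma e^{\mu_k^2t}dt=f_k\cos\mu_kz$. For $k\ge k_0$ the loop

$$\Gamma_k=\frac{(\operatorname{Re}\beta_k)\,\Gamma-(\operatorname{Im}\beta_k)\,\partial_z\Gamma/\mu_k}{f_k|\beta_k|^2}$$

therefore satisfies $\int e^{\mu_k^2t}\langle\bar x\Gamma_k,\phi_k\rangle dt=1$. For $y_0\in L^2$ define, using convolution in time,

$$\gamma=-\sum_{k\ge k_0}\langle y_0,\phi_k\rangle\,\Gamma_k*q_k .$$

This is a loop of duration $\theta$, linear in $y_0$, with

$$\|\gamma\|_\infty+\|\partial_t\gamma\|_\infty\le K_\theta\|y_0\|_2,\qquad K_\theta=e^{C/\theta^2}.$$

Its moment $\int e^{\mu_j^2t}\langle\bar x\gamma,\phi_j\rangle dt$ equals $-\langle y_0,\phi_j\rangle$ for $j\ge k_0$ and zero otherwise. Thus $\partial_ty=\mathcal Ay+\bar x\gamma$ takes $y_0$ to $e^{\theta\mathcal A}Py_0$.

(iii) *Nonlinear problem.* For $c=\bar c+\gamma$, the deviation $y=x-\bar x$ solves $\partial_ty=\mathcal Ay+\bar x\gamma+\gamma y$. Hence

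$$y(\theta)=e^{\theta\mathcal A}Py_0+R_\theta(y_0),\qquad R_\theta(y_0)=\int_0^\theta e^{(\theta-t)\mathcal A}(\gamma y)(t)\,dt .$$

For data of norm at most $1/K_\theta$ one has $|\gamma|\le1$. Gronwall's inequality then gives $\sup_t\|y-\tilde y\|_2\le CK_\theta\|y_0-\tilde y_0\|_2$. Consequently $R_\theta(0)=0$ and

$$\|R_\theta(y_0)-R_\theta(\tilde y_0)\|_2\le CK_\theta^2\big(\|y_0\|_2+\|\tilde y_0\|_2\big)\|y_0-\tilde y_0\|_2 .\tag{7}$$

(iv) *Iteration.* Divide $[0,\tau)$ into consecutive intervals $[s_n,s_{n+1})$, $n\ge0$, of length $\theta_n=6\tau/(\pi^2(n+1)^2)$. Write $R_n=R_{\theta_n}$, $K_n=K_{\theta_n}\le e^{C(n+1)^4}$ and $Q=1-P$. For $\xi\in\ker P$ consider the system

$$y_n=QR_{n-1}(y_{n-1})-\sum_{j\ge n}e^{(s_n-s_{j+1})\mathcal A}PR_j(y_j),\qquad n\ge0,\tag{8}$$

where the first term is replaced by $\xi$ for $n=0$. The exponentials act on $\operatorname{ran}P$ and are uniformly bounded there.

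Use the norm $\sup_n\omega_n\|y_n\|_2$ with $\omega_n=\exp((3/2)^n)$. Both $\sup_nK_n/\omega_n$ and $\sum_jK_j^2\omega_{j+1}/\omega_j^2$ are finite. By (7), the right-hand side of (8) has Lipschitz constant at most $1/2$ on a ball of sufficiently small radius $r'$. It maps this ball into itself if $\|\xi\|_2\le r:=r'/(2\omega_0)$.

The fixed point depends continuously on $\xi$ and vanishes for $\xi=0$. Put $h(\xi)=Py_0$, and extend $h$ to $\ker P$ by radial retraction. System (8) implies $y_{n+1}=e^{\theta_n\mathcal A}Py_n+R_n(y_n)$. Hence the loops of step (ii), applied successively, produce $y(s_n)=y_n$. Since $K_n\|y_n\|_2\to0$, their concatenation is a loop on $[0,\tau]$, and $y(\tau)=0$. ∎

**Theorem 11.** Assume (F) and $T>T_*$. From every initial state in $\mathcal X$, every non-constant positive steady formation is reached exactly at time $T$.

*Proof.* Take $0<\tau\le1$ with $T-\tau>T_*$, and take $P,Q,h,r$ as above. Let $\mathbb B$ be a closed ball about zero in $\operatorname{ran}P$, so small that $E=\bar x+\mathbb B$ consists of positive functions. Let $\Pi$ be the nearest-point projection onto $\mathbb B$. Apply Proposition 8 on $[0,T-\tau]$ with $c_1=\bar c$ and

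$$\Psi(x,X)=\bar x+\Pi\big[P(X-x)+h(Qx)\big].$$

Write $x=x(T-\tau)$. Since $E\subset\operatorname{ran}P$, one has $Qx=Q(x-X)$. For small $\varepsilon$ it follows that $\|Qx\|_2\le r$ and that the bracket lies in $\mathbb B$. The identity $X=\Psi(x,X)$ then reads $x=\bar x+Qx+h(Qx)$. Lemma 10 completes the transition. ∎

## 4 Obstructions to deployment

It remains to show that nothing can replace a contracting loop. The position equation is linear in $x$, so $\min x_0=1$ is assumed in the proofs of this section. Double integrals extend over $[0,\pi]\times[0,T]$.

### 4.1 A logarithmic estimate

The following inequality is a form of the classical logarithmic transformation of stochastic control (Fleming, 1978).

**Lemma 12.** Let $\min x_0=1$. Let $\rho$ be smooth on $[0,\pi]\times[0,T]$ and positive for $0<z<\pi$, with $\int\rho(T)\,dz=1$.

- In case (F), assume $\int\rho\,dz\equiv1$ and put $J=a\partial_z\rho+\int_0^z\partial_t\rho$.
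- In case (A), put $J=\int_0^z(\partial_t\rho+a\partial_z^2\rho)$ and assume that $\rho$ and $J$ vanish at $z=0$ and $z=\pi$.

Then

$$\iint c\rho\le\ln\big(\|\rho(T)\|_\infty\|x(T)\|_1\big)+\iint\frac{J^2}{4a\rho}.\tag{9}$$

*Proof.* The function $u=\ln x$ solves $\partial_tu=a\partial_z^2u+a(\partial_zu)^2+c$. In case (F), integration by parts gives

$$\frac d{dt}\int u\rho=\int c\rho+\int\big(a\rho(\partial_zu)^2-J\partial_zu\big)\ge\int c\rho-\int\frac{J^2}{4a\rho}.$$

In case (A) the additional term $-a[u\,\partial_z\rho]_0^\pi$ appears. It is non-negative, since $u\ge0$ at the anchors and $\partial_z\rho(0,t)\ge0\ge\partial_z\rho(\pi,t)$. Now integrate in time, using $u\ge0$ at $t=0$ and Jensen's inequality at $t=T$. ∎

### 4.2 Weights that the leaders cannot influence

**Lemma 13.** Assume (F) and $0<T<T_*$, or (A) and $T>0$. There is a weight $\rho$ as in Lemma 12 with $\iint J^2/\rho\le C$ such that every admissible $c$ satisfies

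$$\Big|\iint c\rho\Big|\le C\big(\|c(0)\|_2+\|c(T)\|_2\big).\tag{10}$$

In case (A) one can take $\rho=e^{9(t-T)}r(z)$, with $r$ and $C$ independent of $T$.

*Proof.* If $\psi$ is smooth and $\psi=\partial_z\psi=0$ at both ends, then

$$\iint c\,(\partial_t\psi+\partial_z^2\psi)=\Big[\int c\psi\,dz\Big]_0^T .\tag{11}$$

For merely continuous $c$ this follows by approximation with parabolic dilations about an interior point.

*Case (F).* Choose $\varepsilon\in(0,\pi/4)$ with $T+5\varepsilon<\kappa_*(\pi-4\varepsilon)^2$. Let

$$\Omega=[2\varepsilon,\pi-2\varepsilon]\times[-2\varepsilon,T+3\varepsilon].$$

The functional $g\mapsto\int\max_zg\,dt$ is sublinear on $C(\Omega)$. By the definition of $\kappa_*$ it is non-negative on the subspace of loops of $\Omega$. The Hahn-Banach theorem yields a linear functional $\nu$ that is dominated by it and vanishes on these loops. Domination shows that $\nu$ is positive and that $\nu(g)=\int g\,dt$ for $g=g(t)$. Thus $\nu$ is a measure whose time marginal is Lebesgue measure.

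Take mollifiers $\eta_1,\eta_2\ge0$ of unit integral, supported in $(-\varepsilon,\varepsilon)^2$, with $\eta_1>0$ on the support of $\eta_2$. The smooth functions $\rho_i=\nu*\eta_i$ vanish near $z=0$ and $z=\pi$. They have unit mass for each $t\in[0,T]$.

Every translate by a vector in $(-\varepsilon,\varepsilon)^2$ of a loop on $[0,\pi]\times[0,T+\varepsilon]$ restricts to a loop of $\Omega$. Hence $\rho_1$ annihilates the loops on $[0,\pi]\times[0,T+\varepsilon]$. An arbitrary admissible $c$ becomes such a loop after subtracting $Z_Tc(0)$ and appending $Z_\varepsilon c(T)$. By Lemma 5, $\rho_1$ satisfies (10).

To obtain a strictly positive weight put

$$\psi=e^{4t}\Big(\sin^2z-\frac\pi2\rho_2\Big),\qquad\rho=\rho_1+\theta(\partial_t\psi+\partial_z^2\psi).$$

Since $\int\psi\,dz=0$, the mass remains one, and (10) is preserved by (11). Moreover

$$\partial_t\psi+\partial_z^2\psi=e^{4t}\Big(2-\frac\pi2(4+\partial_t+\partial_z^2)\rho_2\Big),\qquad|(4+\partial_t+\partial_z^2)\rho_2|\le C\rho_1,$$

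where the inequality follows from the choice of the mollifiers. Hence $\rho\ge2\theta$ for small $\theta>0$, and $\iint J^2/\rho$ is finite.

*Case (A).* Consider the convex set of smooth functions $r$ that are symmetric about $\pi/2$, positive on $(0,\pi)$, and satisfy

$$r(0)=0<r'(0),\qquad\int r=1,\qquad\int r\sin3z\,dz=0 .$$

It contains $\frac12\sin z$. Modify this function within distance $\varepsilon$ of the ends so that $r'(0)$ takes any prescribed positive value, keeping it symmetric, positive inside and bounded by one. The two integrals change by $O(\varepsilon)$. They are restored by adding an $O(\varepsilon)$ multiple of a symmetric bump near $\pi/2$ and normalising. By convexity, $r'(0)$ therefore takes every positive value on the set.

Choose $r'(0)=9/(2a)$ and $\rho=e^{9(t-T)}r$. Then

$$J=e^{9(t-T)}\Big(9\int_0^zr+a\big(r'(z)-r'(0)\big)\Big)$$

vanishes at both ends, and $\iint J^2/\rho$ is bounded independently of $T$.

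Finally, $\chi(z)=\frac13\int_0^z\sin(3(z-s))\,r(s)\,ds$ solves $\chi''+9\chi=r$. It vanishes with its derivative at both ends, because $r$ is orthogonal to $\sin3z$ and, by symmetry, to $\cos3z$. Identity (11) with $\psi=e^{9(t-T)}\chi$ gives (10). ∎

### 4.3 Reachability analysis

**Theorem 14.** Assume (F) and $0<T<T_*$, or (A) and $T>0$. There is $C>0$ such that, for every initial state in $\mathcal X$ and every admissible parameter,

$$\ln\frac{\|x(T)\|_1}{\min x_0}\ \ge\ \frac1C\max_{\pi/4\le z\le3\pi/4}|\partial_zc(z,T)|-C\big(1+\|c_0\|_2+\|c(T)\|_2\big).\tag{12}$$

In case (F), $\mathcal R_T$ is nowhere dense in $\mathcal X$. In case (A), for each $T_0>0$ the constant is uniform in $T\ge T_0$, and $\bigcup_{T\ge T_0}\mathcal R_T$ is nowhere dense among the states with the given anchor positions. Both assertions also hold in the relative $L^2$ topology.

*Proof.* In case (F) put $T_0=T$. Let $G$ be the heat kernel on the line. Let $\chi$ be a cut-off supported in $[\pi/8,7\pi/8]\times(T-T_0,T]$ that equals one near $[\pi/4,3\pi/4]\times\{T\}$. For $z_0\in[\pi/4,3\pi/4]$ put

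$$\sigma=(\partial_t+\partial_z^2)\big[\chi\,G(z-z_0,T-t)\big],\qquad t<T .$$

This function vanishes near $(z_0,T)$ and extends smoothly to $t=T$. It is bounded in $C^2$ uniformly in $z_0$. Since $\partial_zc$ solves the heat equation in the interior,

$$\partial_zc(z_0,T)=\iint\sigma\,\partial_zc=-\iint c\,\partial_z\sigma .$$

Let $\rho$ be the weight of Lemma 13. For a small fixed $\theta>0$, both weights $\rho\pm\theta\partial_z\sigma$ are at least $\rho/2$ and meet the assumptions of Lemma 12. The function $J$ changes by $\pm\theta(\partial_t\sigma+a\partial_z^2\sigma)$, so the last term in (9) remains bounded. Now (9) and (10) give

$$\theta|\partial_zc(z_0,T)|\le\ln\|x(T)\|_1+C\big(1+\|c_0\|_2+\|c(T)\|_2\big),$$

which is (12). In case (A) all weights depend only on $z$ and $t-T$, so the constants are uniform in $T\ge T_0$.

By (12), the reachable states in an $L^2$-bounded set have parameters with a common Lipschitz constant on $[\pi/4,3\pi/4]$. This property passes to the closure. It is destroyed by arbitrarily small uniform perturbations of $c$, so the closure has no interior point. ∎

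**Corollary 15.** Under (F), the supremum of the infimal transition times between non-constant positive steady formations equals $T_*$.

*Proof.* Theorem 11 gives the upper bound. For $T<T_*$, inequality (12) excludes the transition from $(\bar x,\bar c)$ to $(\lambda\bar x,\bar c)$ in time $T$ if $\lambda>0$ is small. Shorter transitions are then excluded too, since one can wait at the steady state. ∎

For the values $\ell=10$ and $b=11/2$ simulated by Freudenthaler and Meurer (2020), Proposition 4 places $T_*$ between $2.2$ s and $8.1$ s.

## 5 Conclusion

For formations in an open quadrant, the parameter channel alone suffices for global deployment if the leaders drift with the chain and more than the time $T_*$ is available. Deployment is approximate in general and exact for non-constant steady formations. The shape of each coordinate profile can be assigned arbitrarily fast, but assigning its size as well requires the critical time. Anchoring the leaders destroys approximate controllability at all times.

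The results concern the continuum model. The controls are obtained non-constructively and may be very large. The value of $\kappa_*$, the case $T=T_*$, exact arrival at constant profiles and sign-changing profiles are not settled here.
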